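# Quantile-Fair Reinforcement Learning from Estimated Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile fairness aggregates the preferences of many agents into one policy without comparing their reward scales. Recent work made it oracle-efficient by ranking policies against the convex hull of the $n$ agents' optimal policies, and showed that every agent can be placed at quantile $1/e$. That guarantee uses exact returns. We determine how much of it survives when returns are estimated from samples. If the hull has dimension at most $d$ and $n\ge (d+2)^2/4$, the best possible guarantee is exactly

$$g_d=\min_{1\le r\le d}\ (r+1)^{-d}\sum_{j=0}^{r-1}\binom dj r^j .$$

This equals $2^{-d}$ for $d\le 6$ and $((e+o(1))\ln d/d)^d$ for large $d$. No learner does better, even with an exact policy optimization oracle and a free choice of when to stop sampling. A polynomial-time algorithm attains $g_d$ with $n$ oracle calls and no knowledge of $d$. Without a bound on the dimension, the best guarantee is $e^{-n/e+o(n)}$. The main tool is a sharp Grünbaum-type inequality for cutting a convex body through the centroid of one of its projections.

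## 1 Introduction

A reinforcement learning system that serves many people must settle their disagreements. Rewards inferred from behavior are determined only up to positive affine transformations, so adding them is an arbitrary way to do this. Alamdari et al. (2024) proposed *quantile fairness* instead: fix a distribution over policies, and seek a policy that every agent weakly prefers to a $q$-fraction of it.

Korkmaz (2026) chose a distribution that can be built from $n$ ordinary training runs. One trains an optimal policy for each agent, records the returns that it gives to all agents, and takes the uniform distribution on the convex hull $\mathcal K^*$ of these $n$ vectors. The centroid of $\mathcal K^*$ is $1/e$-quantile fair. In practice the vectors are estimated, and Proposition E.1 of that paper treats the noise as a convenience: it makes the estimated hull a simplex, which is easy to sample.

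However, two polytopes can be arbitrarily close while their uniform distributions are far apart. Consider two opposed parties with two members each. If the favorite policies within the first party differ very slightly, and those within the second coincide, then $\mathcal K^*$ is a thin triangle. Giving the first party weight $x$ places it at quantile about $x^2$, however thin the triangle is. In the mirror image of this instance, the same policy places the second party at quantile about $(1-x)^2$. A learner that cannot tell the instances apart cannot promise more than $1/4$. This leads to our question:

*What quantile can be guaranteed to every agent when returns must be estimated?*

**Our Results.** The answer depends on the dimension of $\mathcal K^*$. This dimension is at most $d$ whenever the rewards are linear in $d$ shared features, regardless of the number of agents.

**Theorem 1.1** (Informal)**.** *Let $q(n,d)$ be the best quantile that can be guaranteed from samples, up to an arbitrarily small loss of return, for $n$ agents when $\dim\mathcal K^*\le d$. Then $q(n,d)=g_d$ for $n\ge(d+2)^2/4$, and an efficient algorithm attains this value. For all $1\le d<n$,*

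$$q(n,d)^{1/d}=\Theta\Big(\frac dn+\frac{\ln(d+1)}{d}\Big),$$

*and with no restriction on the dimension, $q(n,n-1)=e^{-n/e+o(n)}$.*

Thus the dimension-free guarantee is lost, and no stopping rule for collecting data restores it. Table 1 gives the first values.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Exact returns: $(d/(d+1))^d$ | .500 | .444 | .422 | .410 | .402 | .397 | .393 |
| Estimated returns, elementary bound | $1/2$ | $1/9$ | $1/64$ | $5^{-4}$ | $6^{-5}$ | $7^{-6}$ | $8^{-7}$ |
| Estimated returns, optimal: $g_d$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ | $1/32$ | $1/64$ | $5/729$ |

Table 1: Quantile guarantees valid for any number of agents. The elementary bound is described in Section 2.

**Technical Overview.** A learner sees the wide directions of $\mathcal K^*$ and misses the thin ones. In effect it knows a projection, or *shadow*, of $\mathcal K^*$. Section 5.1 builds indistinguishable instances that share a shadow but carry their volume in different places. Section 5.2 shows that the centroid of a shadow is always $g_d$-quantile fair for the body that casts it.

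An algorithm would still seem to need a decision about which directions are thin. Section 6 avoids this by adding a small cube to the estimated hull and taking the centroid. For each agent, the resulting return is close to an average over centroids of shadows, so the geometric inequality applies to every term.

## 2 Related Work

Quantile fairness originates in fair division (Babichenko et al., 2024); see Jain et al. (2026) for recent progress there. Alamdari et al. (2024) brought it to MDPs with known transitions and obtained the constant $1/e$ from Grünbaum's inequality. The closest work is Korkmaz (2026), whose reference distribution we study. We know of no earlier result on the best guarantee for that distribution under estimation error.

Two guarantees follow from known geometry. The projection inequality of Stephen & Zhang (2017) implies that choosing a uniformly random agent's policy is $(d/n)^d$-quantile fair when $\dim\mathcal K^*=d$. This tends to zero as $n$ grows. Alternatively, a linear program can give each agent nearly a $1/(d+1)$ fraction of its range of returns, and the Brunn–Minkowski inequality turns this into the quantile $(d+1)^{-d}$. Our guarantee exceeds the latter by a factor $((e+o(1))\ln d)^d$ and is optimal.

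Stephen & Zhang (2017) cut a shadow through the projected centroid of the body. We need the opposite operation, cutting the body through the centroid of its shadow, and to our knowledge the resulting inequality is new. Myroshnychenko et al. (2024) bound the distance between these two centroids for projections onto hyperplanes. Our proof uses the localization lemma of Lovász & Simonovits (1993).

It is classical that centroids are discontinuous when a body collapses, and that Minkowski sums with segments expand into projections (Schneider, 2014). Thickening a body to control its thin directions is also used in contextual search (Lobel et al., 2018; Liu et al., 2021). Sensitivity to near-duplicate alternatives in alignment is studied by Procaccia et al. (2025). Our impossibility argument is in the spirit of Bahadur & Savage (1956).

## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$. The uniform distribution on a compact convex set $K$, and its centroid $c_K$, are taken within the affine hull of $K$. A *shadow* of $K$ is its image under an affine map. We use the following published results.

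**Fact 3.1** (Grünbaum, 1960; Minkowski, see Schneider, 2014)**.** *Let $x$ be uniform on a compact convex set $K$ of dimension $d\ge1$, and let $t$ be linear. Then*

$$\Pr[t(x)\le t(c_K)]\ge\Big(\frac d{d+1}\Big)^d>\frac1e,\qquad t(c_K)\ge\min_Kt+\frac{\max_Kt-\min_Kt}{d+1}.$$

**Fact 3.2** (Stephen & Zhang, 2017)**.** *Let $K$ have dimension $N$, and let $y$ be uniform on a shadow $\Pi K$ of dimension $d\ge1$. For every linear $t$, $\Pr[t(y)\le t(\Pi c_K)]\ge(d/(N+1))^d$.*

**Fact 3.3** (Lovász & Simonovits, 1993)**.** *Let $\phi_1,\phi_2$ be lower semicontinuous integrable functions on $\mathbb R^r$ with positive integrals. There are $a,b\in\mathbb R^r$ and an affine $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\phi_i((1-u)a+ub)\,\ell(u)^{r-1}du>0$ for $i=1,2$.*

**Multi-objective Markov decision processes.** An MOMDP has finite state and action sets, transitions $\mathcal P$, an initial distribution, a discount $\gamma\in(0,1)$, and rewards $R_1,\dots,R_n$ with values in $[0,1]$. Agent $i$ has return

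$$J_i(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_i(s_t,a_t).$$

Put $\Phi(\pi)=(J_1(\pi),\dots,J_n(\pi))$. A mixed policy is a distribution over policies, and its returns are the corresponding averages.

**The optimal reward embedding polytope.** A *policy optimization oracle* maps any reward function to an exactly optimal deterministic policy. An *instance* is an MOMDP together with such an oracle. Let $\pi_i^*$ be the oracle's answer for $R_i$. Following Korkmaz (2026), set

$$\mathcal K^*=\operatorname{conv}\{\Phi(\pi_1^*),\dots,\Phi(\pi_n^*)\}.$$

For $x$ uniform on $\mathcal K^*$, let $F_i(v)=\Pr[x_i\le v]$ and $F_i^{-1}(q)=\inf\{v:F_i(v)\ge q\}$. A policy is *$q$-quantile fair* if $J_i\ge F_i^{-1}(q)$ for every $i$.

## 4 Quantile Fairness Without Exact Returns

We keep exact policy optimization and remove only exact policy evaluation.

**Definition 4.1** (Learner)**.** A learner knows all of the MOMDP except $\mathcal P$. It may adaptively call the oracle on any reward function and sample $\mathcal P(\cdot\mid s,a)$ at any state and action. It must stop with probability one and output a mixed policy.

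**Definition 4.2** (Learnable quantile)**.** A level $q$ is *learnable* for $(n,d)$ if for all $\epsilon,\delta\in(0,1)$ there is a learner with the following property. On every instance with $n$ agents and $\dim\mathcal K^*\le d$, with probability at least $1-\delta$, its output $\mu$ satisfies

$$J_i(\mu)\ge F_i^{-1}(q)-\epsilon\qquad\text{for all }i\in[n].$$

The supremum of the learnable levels is $q(n,d)$.

The definition places no bound on samples or computation. It also forgives a loss of $\epsilon$ in return, so an impossibility result cannot rest on an agent who is nearly indifferent between all policies.

Treating the estimated hull as the true one can fail even for $d=1$. Let $n-1$ agents share a reward, and let the last agent have the opposite reward. Then $\mathcal K^*$ is a segment whose midpoint is $1/2$-quantile fair. Independent noise turns the estimated hull into a simplex with $n$ vertices, in which the last agent's policy has a $\mathrm{Beta}(1,n-1)$ weight. As the noise vanishes, the max-quantile policy for this simplex gives that agent the median weight $1-2^{-1/(n-1)}<1/(n-1)$. This weight is also the agent's true quantile.

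## 5 Fairness from Shadows of the Optimal Polytope

For integers $r\ge1$ and $k\ge0$, define

$$\beta(r,k)=\Pr\Big[\mathrm{Beta}(k+1,r)\le\frac1{r+1}\Big]=(r+1)^{-(r+k)}\sum_{j=0}^{r-1}\binom{r+k}{j}r^j. \tag{1}$$

Both expressions give the probability that at least $k+1$ of $r+k$ independent uniform variables on $[0,1]$ are at most $1/(r+1)$. Here $r$ will count visible dimensions and $k$ hidden ones. We have

$$g_d=\min_{1\le r\le d}\beta(r,d-r)\le\beta(1,d-1)=2^{-d}.$$

Since $\beta(r,k)$ decreases in $k$, the sequence $g_d$ decreases in $d$.

### 5.1 The limits of estimated returns

**Theorem 5.1.** *(1) If $n\ge(r+1)(k+1)$, then $q(n,r+k)\le\beta(r,k)$. (2) As $n\to\infty$, $q(n,n-1)\le e^{-n/e+o(n)}$.*

Section A gives the proof. Part (1) uses $r+1$ opposed parties of $k+1$ agents each. One party's favorite policies form a tiny simplex, which draws most of the volume of $\mathcal K^*$ toward that party. The learner cannot identify the party, even though all return vectors lie in an $(r+k)$-dimensional affine subspace known in advance.

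In particular, max-quantile fairness cannot be approximated arbitrarily well from samples. With four agents and dimension two, a $4/9$-quantile fair policy always exists, but no level above $1/4$ is learnable.

### 5.2 Cutting through the centroid of a shadow

The next theorem shows that these simplices are the worst case.

**Theorem 5.2.** *Let $x$ be uniform on a compact convex set $K$ of dimension $d$. Let $P=\Pi K$ be a shadow of dimension $r\ge1$, and put $k=d-r$. For every linear function $t$,*

$$\Pr[t(\Pi x)\le t(c_P)]\ \ge\ \begin{cases}\beta(r,k),&k\ge2,\\ 2^{-d},&k\le1.\end{cases}$$

*In particular, this probability is always at least $g_d$. The bound is sharp for every $r\ge1$ and $k\ge2$.*

The proof is in Section B. Equality holds when a $d$-simplex is mapped onto an $r$-simplex by merging $k+1$ vertices, and $t$ is, up to a constant, the barycentric coordinate of the merged vertex.

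## 6 An Oracle-Efficient Algorithm with the Optimal Guarantee

### 6.1 Thickening the polytope

Let $C=[-1,1]^n$. The centroid of $\mathcal K^*+\tau C$ is stable under errors much smaller than $\tau$. It also inherits the guarantees that hold for centroids of shadows.

**Proposition 6.1.** *Suppose $\dim\mathcal K^*\le d$, where $d\ge1$. For $\tau>0$, let $c^\tau$ be the centroid of $\mathcal K^*+\tau C$. For every agent $i$,*

$$c_i^\tau\ge\max\Big\{F_i^{-1}(g_d),\ \frac{J_i(\pi_i^*)}{d+1}\Big\}-12n\tau .$$

*Moreover, $c^\tau\to c_{\mathcal K^*}$ as $\tau\to0$.*

We prove this in Section C.

### 6.2 Computing a fair policy

A *rollout* runs a policy until an independent time $T$ with $\Pr[T=t]=(1-\gamma)\gamma^t$ and records the $n$ rewards at that time. This gives an unbiased estimate of $\Phi(\pi)$ in $[0,1]^n$.

---

**Algorithm 1** Centroid of the thickened hull

1. **Input:** accuracy $\epsilon$ and failure probability $\delta$. Set $\tau=\epsilon/(20n)$.
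2. Call the oracle on each $R_j$ to obtain $\pi_j^*$.
3. Let $\hat v_j$ be the average of $\lceil\tau^{-4}\ln(4n^2/\delta)\rceil$ rollouts of $\pi_j^*$.
4. Set $\widehat{\mathcal K}=\operatorname{conv}\{\hat v_1,\dots,\hat v_n\}+\tau C$.
5. Average nearly uniform samples from $\widehat{\mathcal K}$ to obtain $y\in\widehat{\mathcal K}$ with $\|y-c_{\widehat{\mathcal K}}\|_\infty\le\epsilon/10$, with probability at least $1-\delta/2$.
6. Find a probability vector $\lambda$ with $\|y-\sum_j\lambda_j\hat v_j\|_\infty\le\tau$ by linear programming.
7. **Return:** the mixed policy $\mu$ that plays $\pi_j^*$ with probability $\lambda_j$.

---

**Theorem 6.2.** *Algorithm 1 uses $n$ oracle calls, $O(n^5\epsilon^{-4}\log(2n/\delta))$ rollouts, and additional time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. If $\dim\mathcal K^*\le d$, then with probability at least $1-\delta$,*

$$J_i(\mu)\ge\max\Big\{F_i^{-1}(g_d),\ \frac{J_i(\pi_i^*)}{d+1}\Big\}-\epsilon\qquad\text{for all }i,$$

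*and $\|\Phi(\mu)-c^{\tau+\tau^2}\|_\infty\le\epsilon$.*

Section D contains the proof. By the last assertion and Proposition 6.1, the output on any fixed instance approaches the $1/e$-quantile fair centroid as $\epsilon\to0$. Theorem 5.1 shows that a learner cannot in general know when it is close.

### 6.3 Dependence on the number of agents

When $n$ is small relative to $d$, choosing a random agent's policy has the better guarantee. The two methods together give the formal version of Theorem 1.1.

**Theorem 6.3.** *Let $1\le d<n$.*

1. *We have $q(n,d)\ge g_d$, with equality if $n\ge(d+2)^2/4$. As $d\to\infty$, $g_d^{1/d}\sim e\ln d/d$.*
2. *With absolute implied constants, $q(n,d)^{1/d}=\Theta(d/n+\ln(d+1)/d)$.*
3. *As $n\to\infty$, $q(n,n-1)=e^{-n/e+o(n)}$.*

The calculations are in Section E.

## 7 Discussion and Future Work

Uniform volume on $\mathcal K^*$ gives full weight to differences between policies that are too small to measure. We have determined the cost of this exactly for large populations, and up to a factor exponential in $d$ for all populations.

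If one is willing to change the benchmark, thickening also restores the constant. By Theorem 6.2 and Fact 3.1, Algorithm 1 is $1/e$-quantile fair, up to $\epsilon$ in return, against the uniform distribution on $\mathcal K^*+(\tau+\tau^2)C$. Our analysis uses the optimality of the $\pi_j^*$ only to identify each agent's best return. With an approximate optimizer, the quantile guarantees therefore hold for the hull of the policies actually returned.

We have not optimized the number of rollouts. We also leave open the exact value of $q(n,d)$ for smaller $n$, and the sharp constant in Theorem 5.2 for $k=1$.

## References

- P. A. Alamdari, S. Ebadian, A. D. Procaccia. Policy aggregation. NeurIPS, 2024.
- Y. Babichenko, M. Feldman, R. Holzman, V. V. Narayan. Fair division via quantile shares. STOC, 2024.
- R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
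- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- V. Jain, C. Mizgerd, S. Ravichandran. Thinned quantile shares are universally feasible. arXiv:2605.04300, 2026.
- E. Korkmaz. Fair reinforcement learning for just AI. 2026.
- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. SODA, 2021.
- I. Lobel, R. Paes Leme, A. Vladu. Multidimensional binary search for contextual decision-making. *Oper. Res.*, 2018.
- L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.
- L. Lovász, S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.*, 2006.
- S. Myroshnychenko, K. Tatarko, V. Yaskin. How far apart can the projection of the centroid of a convex body and the centroid of its projection be? *Math. Ann.*, 2024.
- A. D. Procaccia, B. Schiffer, S. Zhang. Clone-robust AI alignment. ICML, 2025.
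- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
- M. Stephen, N. Zhang. Grünbaum's inequality for projections. *J. Funct. Anal.*, 2017.

## A Proof of Theorem 5.1

We first construct transitions that a learner cannot distinguish, and then choose the rewards.

Fix $m\ge2$ and $b\ge1$. There is an initial state $s_0$, and each pair $(j,l)\in[m]\times[b]$ names both an action and an absorbing state. Call $j$ the *party* of the pair. Let $u=(u_1,\dots,u_m)$ consist of strictly positive probability vectors on $[b]$. For $T\subseteq[m]$ and $\zeta\in(0,1)$, the model $\mathcal M_T^\zeta$ sends action $(j,l)$ from $s_0$ to the state $(j,l')$, where

$$l'\sim\begin{cases}(1-\zeta)u_j+\zeta e_l,&j\in T,\\ u_j,&j\notin T.\end{cases}$$

In $\mathcal M_\emptyset$, all actions of one party have the same transitions.

**Lemma A.1.** *Fix the agents' rewards and a learner that stops almost surely on $\mathcal M_\emptyset$ for every $u$ and every oracle. There are $u$ and valid oracles such that, for every $T$ and every measurable set $E$ of outputs,*

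$$\liminf_{\zeta\to0}\Pr_{\mathcal M_T^\zeta}[E]\ge\Pr_{\mathcal M_\emptyset}[E].$$

*Proof.* For a queried reward $R$, let $\bar R(j,l)$ be the largest reward available in the absorbing state $(j,l)$. In $\mathcal M_\emptyset$, the initial action $(j,l)$ has optimal value

$$Q(j,l)=(1-\gamma)R(s_0,(j,l))+\gamma\langle u_j,\bar R(j,\cdot)\rangle .$$

Let the oracle for $\mathcal M_\emptyset$ act greedily in every absorbing state. At $s_0$, among the maximizers of $Q$, let it choose one with the largest $\bar R(j,l)$. Let the oracle for $\mathcal M_T^\zeta$ repeat this answer whenever it is optimal there. Passing to $\mathcal M_T^\zeta$ adds

$$\gamma\zeta\big(\bar R(j,l)-\langle u_j,\bar R(j,\cdot)\rangle\big) \tag{2}$$

to $Q(j,l)$ for $j\in T$, and changes no other value.

Call party $j$ *active* for $R$ if $\bar R(j,\cdot)$ is not constant. Call $R$ *regular* if no action of an active party has the same $Q$-value as an action of another party. For regular $R$, there are two possibilities.

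- All maximizers of $Q$ belong to inactive parties. Then (2) vanishes for them.
- All maximizers belong to one active party. Then the tie-breaking rule maximizes (2) among them.

In either case the answer for $\mathcal M_\emptyset$ remains optimal for all sufficiently small $\zeta$.

A fixed $R$ is regular for almost every $u$, because each forbidden tie is a nontrivial affine equation in $u$. Once the learner's random seed is fixed, it has only countably many possible queries, since every sample and every oracle answer comes from a finite set. By Fubini's theorem, we can fix $u$ so that, for almost every seed, all possible queries are regular.

For such a seed, consider any finite run on $\mathcal M_\emptyset$. For small $\zeta$ its oracle answers are unchanged in $\mathcal M_T^\zeta$, and the probabilities of its samples converge as $\zeta\to0$. Sum over the runs whose output lies in $E$, integrate over seeds, and apply Fatou's lemma. □

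*Proof of Theorem 5.1.* Fix $1\le a<m$ and let $T_j=\{j,\dots,j+a-1\}$ modulo $m$. There is one agent for each pair $(j,l)$, and any further agents copy agent $(1,1)$. Rewards vanish at $s_0$. In the absorbing state $(j',l')$, agent $(j,l)$ receives

$$(1-\xi)\mathbf 1[j'\in T_j]+\xi\,h_{j,l}(j',l'),\qquad 0<\xi<\tfrac12 .$$

We make different choices for the two parts.

- For part (1), take $m=r+1$, $b=k+1$, $a=1$ and $h_{j,l}=\mathbf 1[l'=l]$.
- For part (2), take $b=\lfloor n/m\rfloor$ and $h_{j,l}=\mathbf 1[(j',l')=(j,l)]$. Exclude the finitely many $\xi$ for which the resulting $mb\times mb$ reward matrix is singular.

In both cases, agent $(j,l)$ strictly prefers each action of party $j$ to all actions of other parties. If $j\in T$, its unique best initial action is $(j,l)$. If $j\notin T$, all actions of party $j$ have the same return vector. Hence $\mathcal K^*$ does not depend on tie-breaking. In $\mathcal M_\emptyset$ it has dimension at most $m-1$, so the learner must stop there.

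In $\mathcal M_{T_j}^\zeta$, we claim that $\mathcal K^*$ is a simplex with $ab$ vertices from the parties in $T_j$ and $m-a$ other vertices. In part (1), the return vector is an injective affine function of the two marginal laws of $j'$ and $l'$. The points in question correspond to $(e_{j'},u_{j'})$ for $j'\ne j$ and $(e_j,(1-\zeta)u_j+\zeta e_l)$ for $l\in[b]$. These are affinely independent, and the simplex has dimension $r+k$. In part (2), the return vector is an injective linear function of the joint law of $(j',l')$. The laws within a party of $T_j$ are affinely independent, and different parties have disjoint supports. This proves the claim.

Under the uniform distribution on this simplex, the total barycentric weight of the parties in $T_j$ has law $\mathrm{Beta}(ab,m-a)$, for every $\zeta$. Suppose that

$$q>\Pr[\mathrm{Beta}(ab,m-a)\le a/m]. \tag{3}$$

The $q$-quantile $x_q$ of this law exceeds $a/m$, and agent $(j,1)$ has $F^{-1}(q)\ge\gamma(1-\xi)x_q$. Let $E_j$ be the set of outputs whose initial action belongs to a party in $T_j$ with probability at most $a/m$. Such an output gives agent $(j,1)$ at most $\gamma((1-\xi)a/m+\xi)$. Choose $\xi$ and $\epsilon$ so that

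$$0<\epsilon<\gamma\big((1-\xi)(x_q-a/m)-\xi\big).$$

Then every output in $E_j$ fails on $\mathcal M_{T_j}^\zeta$.

Each party belongs to exactly $a$ of the sets $T_j$, so every output lies in some $E_j$. Given a learner, take $u$ from Lemma A.1. Some $E_j$ has probability at least $1/m$ on $\mathcal M_\emptyset$. For any $\delta<1/m$ and sufficiently small $\zeta$, the learner therefore fails on $\mathcal M_{T_j}^\zeta$ with probability greater than $\delta$. No $q$ satisfying (3) is learnable.

In part (1), the right side of (3) is $\beta(r,k)$. In part (2), it is the probability that at least $ab$ of $ab+m-a-1$ uniform variables are at most $a/m$. By a union bound, this is at most $n^m(a/m)^{ab}$. Hence

$$\limsup_{n\to\infty}\frac{\ln q(n,n-1)}n\le\frac am\ln\frac am .$$

Letting $a/m$ approach $1/e$ finishes the proof. □

## B Proof of Theorem 5.2

Localization reduces the theorem to densities that are powers of affine functions. The first lemma handles the decreasing ones, which include the extremal case.

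**Lemma B.1.** *Let $r\ge2$ and $0<c<1$. Let $f$ be the probability density on $[0,1]$ proportional to $(1-ct)^{r-1}$, and let $m$ be its mean. For $k\ge2$,*

$$(1-m)f(m)\int_0^1t^kf(t)\,dt\le m\int_0^1t^kf(mt)\,dt. \tag{4}$$

*Proof.* The ratio of the left integral to the right one is the mean of the decreasing function $f(t)/f(mt)$ under the density proportional to $t^kf(mt)$. It decreases with $k$, so it suffices to treat $k=2$.

Take expectations under $f$, and put

$$V=\operatorname{Var}t,\qquad A=\mathbb E[t(1-t)],\qquad \lambda(t)=-\frac{f'(t)}{f(t)}=\frac{(r-1)c}{1-ct}.$$

We have $m<1/2$ and $A+V=m(1-m)$.

*Step 1: $A\ge2V$.* On $[0,1/2]$, let $h(t)=(1-m-t)f(1-t)-(m-t)f(t)$. Its integral is $\mathbb E[t-m]=0$. It is positive on $[m,1/2]$, and on $[0,m]$ the ratio

$$\frac{m-t}{1-m-t}\cdot\frac{f(t)}{f(1-t)}$$

decreases. So $h$ changes sign once, from negative to positive. Since $t(1-t)$ increases on $[0,1/2]$,

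$$\mathbb E[t(1-t)(t-m)]=\int_0^{1/2}t(1-t)h(t)\,dt\ge0 .$$

Now integrate the derivative of $t(1-t)(t-m)f(t)$ over $[0,1]$. As $\lambda$ is positive and increasing,

$$A-2V=\mathbb E[t(1-t)(t-m)\lambda(t)]\ge\lambda(m)\,\mathbb E[t(1-t)(t-m)]\ge0 .$$

We may thus write $V=(1-w)m(1-m)/3$ with $w\in[0,1]$. Then $A-V=(1+2w)m(1-m)/3\le(1+2w)/12$.

*Step 2: a lower bound on $\lambda(m)$.* Integrating the derivative of $t(1-t)(1-ct)f(t)$ gives $(1-2m)(1-cm)=c(rA-2V)$. Step 1 and $r\ge2$ give $rA-2V\le2(r-1)(A-V)$. Therefore

$$\lambda(m)=\frac{(r-1)(1-2m)}{rA-2V}\ge\frac{1-2m}{2(A-V)}\ge\frac{6(1-2m)}{1+2w}.$$

*Step 3: comparison.* Multiply (4), with $k=2$, by $3/(mf(m))$. Its left side becomes

$$\frac{3(1-m)}m(m^2+V)=1+m(1-2m)-w(1-m)^2. \tag{5}$$

Convexity of $f$ gives $f(mt)\ge f(m)(1+(1-t)m\lambda(m))$. So its right side is at least

$$1+\frac{m\lambda(m)}4\ge1+\frac{3m(1-2m)}{2(1+2w)}. \tag{6}$$

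If $w\le1/4$, then (6) is at least $1+m(1-2m)$, which is at least (5). If $w\ge1/4$, then (5) is at most $1-(1-3m)^2/4\le1$, while (6) is at least $1$. □

**Lemma B.2.** *Let $r,k\ge1$. Put $\theta=\beta(r,k)$ if $k\ge2$, and $\theta=2^{-r-1}$ if $k=1$. Let $f$ be a probability density on $[0,L]$ proportional to $\ell^{r-1}$, where $\ell\ge0$ is affine, and let $\bar t$ be its mean. For every concave $\psi\ge0$ on $[0,L]$,*

$$\int_0^{\bar t}\psi^kf\ge\theta\int_0^L\psi^kf .$$

*Proof.* Concavity gives $\psi(t)\ge t\psi(\bar t)/\bar t$ for $t\le\bar t$, and the reverse inequality for $t\ge\bar t$. Hence

$$\int_0^L(\mathbf 1[t\le\bar t\,]-\theta)\psi^kf\ge\Big(\frac{\psi(\bar t)}{\bar t}\Big)^k\int_0^L(\mathbf 1[t\le\bar t\,]-\theta)t^kf .$$

It suffices to prove that $\rho:=\int_0^{\bar t}t^kf\big/\int_0^Lt^kf$ is at least $\theta$. This ratio is unchanged by rescaling $t$. The density $f$ is a marginal of an $r$-dimensional truncated cone or cylinder. By Fact 3.1, each side of $\bar t$ has mass at least $p_0=(r/(r+1))^r$.

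*Case 1: $f$ is nondecreasing.* This includes $r=1$. Scale so that $\bar t=1$, which forces $L\le2$. Since $f$ and $t^k$ are both nondecreasing on $[0,1]$, we have $\int_0^1t^kf\ge p_0/(k+1)$.

The function $f-\frac12\mathbf 1_{[0,2]}$ has zero integral and zero first moment. It is nonnegative on an interval and nonpositive outside it. Subtracting from $t^k$ its secant line over that interval shows that $\int t^kf\le\frac12\int_0^2t^k\,dt=2^k/(k+1)$. Thus $\rho\ge p_02^{-k}$. For $k=1$ this suffices, since $p_0\ge2^{-r}$.

For $k\ge2$ we check that $\beta(r,k)\le p_02^{-k}$. In independent trials with success probability $1/(r+1)$, the probability of exactly $j$ successes before the $r$-th failure is

$$p_j=\binom{r+j-1}{j}(r+1)^{-j}p_0 .$$

By (1), $\beta(r,k)=\sum_{j>k}p_j$. The ratio $p_{j+1}/p_j=\frac{r+j}{(j+1)(r+1)}$ is nonincreasing in $j$ and equals $1/2$ at $j=1$. So $\beta(r,k+1)\le\beta(r,k)/2$, and only $k=2$ needs checking. A geometric series gives

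$$\beta(r,2)\le\frac{p_3}{1-p_4/p_3}=\frac{2r(r+2)}{3(r+1)(3r+1)}\,p_0 .$$

This is at most $p_0/4$ exactly when $(r-1)(r-3)\ge0$. For the remaining value $r=2$, we have $\beta(2,2)=1/9=p_0/4$.

*Case 2: $f$ is decreasing and $k=1$.* Here $r\ge2$. Scale so that $\bar t=1$. The tail $S(t)=\int_t^Lf$ is log-concave because $f$ is. Its tangent bound at $1$ gives $0=\ln S(0)\le\ln S(1)+f(1)/S(1)$. Since $S(1)\in[1/e,1-1/e]$, we get $f(1)\ge-S(1)\ln S(1)>1/4$. Therefore $\rho=\int_0^1tf\ge f(1)/2>1/8\ge\theta$.

*Case 3: $f$ is decreasing and $k\ge2$.* Rescale so that the density is proportional to $h(t)=(1-t)^{r-1}$ on $[0,c]$, where $0<c\le1$. Put $Z=\int_0^ch$ and $G(x)=\int_0^xt^kh(t)\,dt$. Viewed as functions of $c$,

$$\rho(c)=\frac{G(\bar t)}{G(c)},\qquad \frac{d\bar t}{dc}=\frac{h(c)(c-\bar t)}Z .$$

For $c<1$, let $f_c(t)=c\,h(ct)/Z$. This is the density of Lemma B.1, with mean $m=\bar t/c$. Changing variables gives

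$$G(c)=c^kZ\int_0^1t^kf_c(t)\,dt,\qquad G(\bar t)=\bar t^{\,k}mZ\int_0^1t^kf_c(mt)\,dt .$$

Consequently, by Lemma B.1,

$$\frac{d}{dc}\ln\rho(c)=\frac{h(c)}Z\left(\frac{(1-m)f_c(m)}{m\int_0^1t^kf_c(mt)\,dt}-\frac1{\int_0^1t^kf_c(t)\,dt}\right)\le0 .$$

At $c=1$ the mean is $1/(r+1)$, so $\rho(c)\ge\rho(1)=\beta(r,k)$. □

*Proof of Theorem 5.2.* The case $k=0$ follows from Fact 3.1, and the claim is trivial if $t$ is constant on $P$. Otherwise, choose affine coordinates in which $K\subset\mathbb R^d$ and $\Pi$ keeps the first $r$ coordinates. Write $\psi(y)^k$ for the volume of the fiber of $K$ over $y\in P$. By the Brunn–Minkowski inequality, $\psi$ is concave.

Let $\theta$ be as in Lemma B.2, and suppose that the bound fails. Then for some $s>t(c_P)$,

$$\int_{P\cap\{t\le s\}}\psi^k<\theta\int_P\psi^k .$$

On the interior of $P$, set $\phi_1=s-t$ and $\phi_2=(\theta-\mathbf 1[t\le s])\psi^k$. Set both functions to zero outside $P$, and on $\partial P$ to a negative constant below all their other values. Both are then lower semicontinuous and have positive integrals.

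Take the segment supplied by Fact 3.3. The function $\phi_1$ is positive only at interior points with $t<s$, and $\phi_2$ only at interior points with $t>s$. So the segment meets the interior of $P$, meets $\partial P$ in at most two points, and is not contained in a level set of $t$.

Parametrize its part inside $P$ by $t$. We obtain a density $f$ proportional to $\ell^{r-1}$ on an interval. The inequality for $\phi_1$ says that its mean is less than $s$. The inequality for $\phi_2$ says that $\int_{t\le s}\psi^kf<\theta\int\psi^kf$. After a translation of $t$, this contradicts Lemma B.2.

For the simplex described after the theorem, the barycentric coordinate of the merged vertex has law $\mathrm{Beta}(k+1,r)$ and equals $1/(r+1)$ at $c_P$. This gives equality. □

## C Proof of Proposition 6.1

We use a simple stability estimate. Suppose that $X\subseteq W$ are convex bodies in $\mathbb R^n$ with $\operatorname{Vol}X\ge(1-\alpha)\operatorname{Vol}W$, and that $x_i$ varies by at most $D$ on $W$. Splitting $W$ into $X$ and $W\setminus X$ shows that

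$$|(c_X)_i-(c_W)_i|\le\alpha D. \tag{7}$$

*Proof of Proposition 6.1.* Fix $i$, and let $\Delta$ be the length of the range of $x_i$ on $\mathcal K^*$. If $\Delta<4\tau$, then $c_i^\tau\ge J_i(\pi_i^*)-5\tau$, and the inequality follows. Assume now that $\Delta\ge4\tau$. Let $z$ be the difference between a maximizer and a minimizer of $x_i$ on $\mathcal K^*$, so that $z_i=\Delta$.

*Step 1: flattening the cube.* Let $Tx=x-(x_i/\Delta)z$ be the projection onto $e_i^\perp$ along $z$. Put $\sigma=\tau/\Delta$ and

$$X=\mathcal K^*+\tau C,\qquad Y=\mathcal K^*+T(\tau C),\qquad W=X+[-\sigma z,\sigma z].$$

For $x\in\tau C$ we have $x-Tx\in[-\sigma z,\sigma z]$. It follows that $X,Y\subseteq W\subseteq Y+[-2\sigma z,2\sigma z]$.

Both $X$ and $Y$ contain a translate of $[0,z]$. So $W$ lies in a translate of $(1+2\sigma)X$ and in a translate of $(1+4\sigma)Y$. Thus $X$ and $Y$ occupy at least fractions $1-2n\sigma$ and $1-4n\sigma$ of $W$. The coordinate $x_i$ varies by $\Delta+4\tau\le2\Delta$ on $W$. Two applications of (7) give

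$$|c_i^\tau-(c_Y)_i|\le12n\tau. \tag{8}$$

*Step 2: expanding into shadows.* Let $B$ be compact and convex, and let $u\ne0$ be orthogonal to $e_i$. Adding $[0,u]$ to $B$ lengthens each chord parallel to $u$ by $\|u\|_2$, and $x_i$ is constant on each such chord. Hence, for continuous $\varphi$,

$$\int_{B+[0,u]}\varphi(x_i)=\int_B\varphi(x_i)+\|u\|_2\int_{\Pi_uB}\varphi(x_i).$$

Here $\Pi_u$ is the orthogonal projection onto $u^\perp$, and the last integral uses Lebesgue measure on $u^\perp$.

Up to a translation within $e_i^\perp$, the set $T(\tau C)$ is the sum of the segments $[0,u_j]$ with $u_j=2\tau Te_j$. Applying the identity to one segment at a time gives

$$\int_Y\varphi(x_i)=\sum_Sw_S\,\tau^{|S|}\int_{\Pi_S\mathcal K^*}\varphi(x_i). \tag{9}$$

The sum is over sets $S\subseteq[n]$ for which $(u_j)_{j\in S}$ is linearly independent. The map $\Pi_S$ projects orthogonally along the span of these vectors, the integral has dimension $n-|S|\ge1$, and $w_S>0$ does not depend on $\tau$ or $\varphi$.

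Take $\varphi=1$ and then $\varphi(v)=v$ in (9). This expresses $(c_Y)_i$ as a convex combination of the numbers $(c_P)_i$, where $P=\Pi_S\mathcal K^*$ ranges over those shadows that have dimension $n-|S|$. Each $\Pi_S$ preserves $x_i$. By Theorem 5.2 and the monotonicity of $g_d$, each of these numbers is at least $F_i^{-1}(g_d)$. By Fact 3.1 and the nonnegativity of returns, each is at least $J_i(\pi_i^*)/(d+1)$. Together with (8), this proves the inequality.

*Step 3: the limit.* If $\Delta=0$, convergence of the $i$-th coordinate is immediate. Otherwise, the $u_j$ and the directions of $\mathcal K^*$ together span $\mathbb R^n$. So (9) contains a shadow of positive measure with $|S|=n-\dim\mathcal K^*$, and none with smaller $|S|$. These terms dominate as $\tau\to0$. For each of them, $\Pi_S$ is injective on $\mathcal K^*$, so $(c_P)_i=(c_{\mathcal K^*})_i$. Now apply (8). □

## D Proof of Theorem 6.2

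*Proof.* Put $\eta=\tau^2$ and $\tau'=\tau+\eta\le1.05\tau$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $\|\hat v_j-\Phi(\pi_j^*)\|_\infty\le\eta$ for all $j$. Assume this, and assume that Step 5 succeeds. Then

$$\mathcal K^*+(\tau-\eta)C\ \subseteq\ \widehat{\mathcal K}\ \subseteq\ \mathcal K^*+\tau'C .$$

Dilating the left set by $(1+\tau)/(1-\tau)$ about a point of $\mathcal K^*$ produces a set containing the right one. So $\widehat{\mathcal K}$ occupies at least a fraction $((1-\tau)/(1+\tau))^n\ge1-2n\tau$ of the right set. Every coordinate varies by at most $2$ there. By (7), $\|c_{\widehat{\mathcal K}}-c^{\tau'}\|_\infty\le4n\tau$.

Step 6 is feasible because $y\in\widehat{\mathcal K}$, and it gives $\|\Phi(\mu)-y\|_\infty\le\tau'$. Hence

$$\|\Phi(\mu)-c^{\tau'}\|_\infty\le\tau'+\epsilon/10+4n\tau .$$

Adding the loss $12n\tau'$ from Proposition 6.1 gives a total of at most $18n\tau+\epsilon/10=\epsilon$. This proves both guarantees.

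The body $\widehat{\mathcal K}$ contains a ball of radius $\tau$ about $\hat v_1$, has diameter $O(\sqrt n)$, and has a membership test given by a linear program. Such a body can be sampled to total variation error $\alpha$ in time polynomial in $n$, $1/\tau$ and $\log(1/\alpha)$ (Lovász & Vempala, 2006). Taking $\alpha=\epsilon/40$ and averaging $O(\epsilon^{-2}\log(2n/\delta))$ independent samples implements Step 5. □

## E Proof of Theorem 6.3

*Proof.* **Part 1.** Theorem 6.2 gives $q(n,d)\ge g_d$. If $r+k=d$, then $(r+1)(k+1)\le(d+2)^2/4$. So Theorem 5.1 gives the reverse inequality for the stated $n$.

The estimates $\binom dj\ge(d/j)^j$ and $\sum_{j\le r}\binom dj\le(ed/r)^r$, applied to (1), yield

$$\frac{d^{(r-1)/d}}{r+1}\le\beta(r,d-r)^{1/d}\le\frac{(ed)^{r/d}}{r+1}. \tag{10}$$

Using $e^x\ge ex$ at $x=(r+1)\ln d/d$, the left side is at least $d^{-2/d}\,e\ln d/d$ for every $r$. At $r=\lceil d/\ln d\rceil$, the right side is $(e+o(1))\ln d/d$. This proves the asymptotic formula.

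**Lower bounds in Parts 2 and 3.** Let $d'=\dim\mathcal K^*\le d$. The case $d'=0$ is trivial. Otherwise $\mathcal K^*$ is a shadow of the $(n-1)$-simplex of mixture weights, whose centroid is the uniform mixture of the $\pi_j^*$. By Fact 3.2, this mixture is $(d'/n)^{d'}$-quantile fair, and computing it requires no samples. Since $x^x\ge e^{-1/e}$ on $(0,1]$,

$$(d'/n)^{d'}\ge e^{-n/e},\qquad (d'/n)^{d'}=(d'/d)^{d'}(d/n)^{d'}\ge e^{-d/e}(d/n)^d .$$

The first inequality and Theorem 5.1 prove Part 3. The second inequality and Part 1 prove the lower bound in Part 2.

**Upper bound in Part 2.** Let $m=\lfloor\min\{n/d,\ d/\ln(d+1)\}\rfloor$. If $m<2$, then $d/n+\ln(d+1)/d>1/2$, and $q(n,d)\le1$ suffices. Otherwise $d\ge2$ and $m\le d$. Set $r=m-1$ and $k=d-r$, so that $(r+1)(k+1)\le md\le n$. Theorem 5.1 and (10) give

$$q(n,d)^{1/d}\le\frac{(ed)^{1/\ln(d+1)}}{m}\le\frac{e^2}m\le2e^2\Big(\frac dn+\frac{\ln(d+1)}d\Big).\qquad\square$$
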